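# Fast-Forwarding the Proximal Point Algorithm and Douglas-Rachford Splitting in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in each fixed dimension, the $T$-th iterate of an arbitrary nonexpansive self-map of the Euclidean unit ball can be computed to within $\varepsilon$ in time polynomial in $\log T$ and $1/\varepsilon$. The map is accessed only through approximate evaluations. In $\mathbb R^d$, a sample of $(\log T/\varepsilon)^{O(d^2)}$ values determines the first $T$ iterates from every starting point in the ball to this accuracy. Consequently, bounded runs of the proximal point algorithm, Douglas-Rachford splitting and the alternating direction method of multipliers, all with fixed parameters, can be reproduced from polylogarithmically many subproblem solutions. The error is $\varepsilon$ times a given bound on the size of the run. For the alternating direction method, $d$ is the number of coupling constraints. We also prove three lower bounds for deterministic algorithms: $\Omega(\log T)$ evaluations are necessary in the plane, the exponent must grow at least linearly with $d$, and maps whose iterates are merely 2-Lipschitz can require $\Omega(\sqrt T)$ evaluations.

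**Key Words:** Monotone Operators, Proximal Point Algorithm, Operator Splitting, Nonexpansive Maps, Oracle Complexity

## 1. Introduction

Eckstein and Bertsekas (1989) identified the Douglas-Rachford method of Lions and Mercier (1979) with the proximal point algorithm (Rockafellar 1976) applied to a *splitting operator*. Relaxation and inexact evaluation carry over through this identification. Long proximal steps do not, because their decomposition of the resolvent works only at stepsize one. Nor would one long step reproduce many short ones. For a slow rotation, a long step jumps toward the center, while the short steps circle around it.

This paper asks whether the short steps must all be taken. Given the two resolvents, can one determine where the method will be after $T$ iterations with far fewer than $T$ evaluations? For an affine iteration one can recover the matrix and square it repeatedly. For a nonlinear iteration, each squaring may double the approximation error. The usual summable-error analysis asks for accuracy $\varepsilon/T$ per step, and tabulating a nonexpansive map to that accuracy takes on the order of $(T/\varepsilon)^d$ values.

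Our main result is that

$$(\log T/\varepsilon)^{O(d^2)}$$

evaluations and bit operations suffice for every nonexpansive self-map of the Euclidean unit ball in $\mathbb R^d$. We assume no smoothness, polyhedrality, strong monotonicity or error bound. The approximation is valid from the first iteration onward and for all starting points in the ball at once. Because of the exponent, the result concerns what is possible in fixed dimension, and we do not propose it as a practical solver.

Several earlier lines of work are related. Ellipsoid methods find *some* approximate fixed point in logarithmically many steps (Huang, Khachiyan and Sikorski 1999), and anchoring improves the residual rate in any dimension (Lieder 2021). Both abandon the original trajectory. Extrapolation reproduces its behavior when the iteration is affine or has become locally linear (Poon and Liang 2019, Collard and Lindstrom 2026). For subdifferentials, implicit schemes with variable steps can follow the gradient flow (Nochetto, Savaré and Verdi 2000), but splitting operators are generally not subdifferentials (Bauschke, Schaad and Wang 2018). In the negative direction, predicting online gradient descent is PSPACE-hard when the dimension is part of the input (Chatziafratis, Roughgarden and Wang 2019). We know of no earlier bound polylogarithmic in $T$ for general nonexpansive maps.

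The proof draws on two classical ideas. The first is to represent a monotone graph by a convex function (Fitzpatrick 1988), so that trajectories can be averaged. Related uses of convexity appear in Brézis and Ekeland (1976) and in Burachik, Sagastizábal and Svaiter (1999). The second is that precompact nonexpansive orbits are asymptotically almost periodic (Dafermos and Slemrod 1973). We show that averaging an orbit over its almost periods moves its steps into an ellipsoid on which the quadratic form defining nonexpansiveness is nearly affine. One ellipsoid serves all orbits at a given time scale, and a small sample taken for it allows us to compute the ellipsoid for the next scale.

Section 2 develops the tools for working with finite samples, and Section 3 proves the sampling theorem. Section 4 combines it with repeated squaring and treats the proximal point algorithm. Section 5 gives the consequences for splitting methods, and Section 6 proves the lower bounds.

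## 2. Nonexpansive Operators and Their Samples

Let $\|\cdot\|$ be the Euclidean norm and $U$ the closed unit ball of $\mathbb R^d$. Let $\mathcal N$ be the set of nonexpansive maps $N:\mathbb R^d\to U$. Any nonexpansive self-map of $U$ extends to a member of $\mathcal N$ by first applying the projection $\Pi_U$.

Throughout, $T\ge2$ and $1/\varepsilon\ge2$ are integers, logarithms have base two, and $O(\cdot)$ hides absolute constants unless we say otherwise. An *evaluation* of $N$ takes a rational point $x$ and an accuracy, and returns a rational point of $U$ within that accuracy of $Nx$. We always round the answer, so that the number of bits per coordinate is logarithmic in $d$ and the inverse accuracy.

Put $n=2d$, and define a quadratic form on $\mathbb R^n$ by

$$q(x,y)=\|x\|^2-\|y\|^2 .$$

A map is nonexpansive exactly when $q(p-p')\ge0$ for all $p,p'$ in its graph.

Fix a tolerance $\delta\in(0,1]$. A *sample* of $N\in\mathcal N$ is a finite nonempty set $D$ of points $p_i=(x_i,y_i)$ with $y_i\in U$ and $\|y_i-Nx_i\|\le\delta^2/8$. A map $N'\in\mathcal N$ *fits* $D$ if $\|N'x_i-y_i\|\le\delta$ for all $i$. In particular, $N$ fits $D$. Define

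$$\varphi_D(p)=\max_i\{q(p)-q(p-p_i)-4\delta\}.$$

Each expression in braces is affine in $p$. Thus $\varphi_D$ is convex and piecewise affine, and it can only increase when $D$ is enlarged. Up to a change of coordinates and the constant $4\delta$, it is the Fitzpatrick function of the sample.

**Lemma 1.** (i) If $N'$ fits $D$, then $\varphi_D\le q$ on the graph of $N'$. (ii) If $\|x-x_i\|\le\delta$, then for every $y$ the $i$-th affine piece of $\varphi_D$ is at least $q(x,y)-5\delta$ at $(x,y)$.

**Proof.** Since $U$ has diameter two,

$$\|N'x-y_i\|^2\le\|N'x-N'x_i\|^2+4\delta\le\|x-x_i\|^2+4\delta .$$

This gives (i). For (ii), note that $q((x,y)-p_i)\le\delta^2\le\delta$. ■

We next need a computable map that fits a given sample. The following is a finite form of the constructive Kirszbraun extensions of Bauschke and Wang (2010) and Azagra, Le Gruyer and Mudarra (2021). For $\alpha$ in the unit simplex, write $u=\sum\alpha_ix_i$ and $v=\sum\alpha_iy_i$. Let $N_D(x)$ be the value of $v$ at a minimizer of

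$$Q_x(\alpha)=\|u\|^2+\|v\|^2-4\langle x,u\rangle+\sum_i\alpha_iq(p_i).$$

This is a convex quadratic program, so it can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1979).

**Lemma 2.** The map $N_D$ is well defined, belongs to $\mathcal N$, and fits $D$.

**Proof.** Adding the optimality conditions for minimizers at $x$ and $x'$ gives

$$\|v-v'\|^2\le2\langle x-x',u-u'\rangle-\|u-u'\|^2\le\|x-x'\|^2 .$$

Hence $N_D$ is single-valued and nonexpansive. Its values lie in $U$ by convexity. If $\alpha^{(i)}$ is the $i$-th vertex of the simplex, expansion gives

$$Q_{x_i}(\alpha)-Q_{x_i}(\alpha^{(i)})=\|u-x_i\|^2+\|v-y_i\|^2+\sum_j\alpha_jq(p_j-p_i).$$

Because $D$ is a sample, $q(p_j-p_i)\ge-\delta^2$. The left side is nonpositive at a minimizer, so $\|v-y_i\|\le\delta$. ■

The last lemma of this section shows that a nearly reverse inequality to Lemma 1(i) is cheap to enforce wherever $q$ is nearly affine.

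**Lemma 3.** Let $H$ be a positive definite quadratic form on $\mathbb R^n$ with $|q|\le H$, and let $E=\{p: H(p-c)\le\beta\}$ lie within distance $L\ge2$ of the origin. Let $25\delta\le\theta\le\min\{1,\beta\}$, and suppose all these data are rational. With at most

$$\big(O(n\beta/\theta)\big)^{n/2}\,n^2\log(nL/\theta)$$

evaluations of $N$, one can enlarge any sample of $N$ to a sample $D$ satisfying

$$\varphi_D\ge q-\theta\quad\text{on }E.$$

The work is polynomial in this number and the encoding length of the data. Each new sample point has encoding length $O(n\log(nL/\delta))$.

**Proof.** A rational $LDL^{\mathsf T}$ factorization, with square roots approximated within a factor of two, gives linear coordinates $u$ in which $\|u\|^2/4\le H\le\|u\|^2$. In these coordinates, cover $E$ by $(O(n\beta/\theta))^{n/2}$ cubes whose half-side $r$ satisfies $\theta/(20n)\le r^2\le\theta/(5n)$. In the original coordinates, the cubes lie within distance $O(\sqrt nL)$ of the origin.

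Fix a cube $Y$ with center $p_0$. The function $\ell(p)=q(p)-q(p-p_0)$ is affine, and $|q-\ell|\le\theta/5$ on $Y$. Run the central-cut ellipsoid method on $Y$ as follows. A trial point outside $Y$ is cut off by a facet. At a trial point $p=(x,y)\in Y$, round $x$ to within $\delta$ and sample $N$ there. By Lemma 1(ii), the new affine piece $g$ satisfies

$$g(p)\ge\ell(p)-2\theta/5 ,$$

so the inequality $g\le\ell-3\theta/5$ cuts off $p$. If $g-\ell$ is constant, this cube is already finished.

Let $\psi$ be the maximum of all pieces generated for $Y$. Every cut is valid for

$$Y'=\{p\in Y:\psi(p)\le\ell(p)-3\theta/5\}.$$

For any $\kappa\in(0,1)$, the ellipsoid method therefore ensures $\operatorname{vol}Y'<\kappa^n\operatorname{vol}Y$ after $O(n^2\log(n/\kappa))$ steps, using polynomial precision (Grötschel, Lovász and Schrijver 1988, Theorem 3.2.1).

The convex function $\psi-\ell$ varies by $O(nL^2)$ on $Y$. Take $\kappa$ to be a sufficiently small constant multiple of $\theta/(nL^2)$. If some $p\in Y$ had $\psi(p)\le\ell(p)-4\theta/5$, convexity would give $p+\kappa(Y-p)\subseteq Y'$, contradicting the volume bound. Hence $\psi>\ell-4\theta/5\ge q-\theta$ on $Y$. Repeating this for each cube proves the lemma. ■

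## 3. A Sampling Theorem

Suppose that $\varphi_D\ge q-\theta$ held on all of $U\times U$. Applying this inequality to the midpoint of two orbits would show that any two maps fitting $D$ separate by at most $2\sqrt{T\theta}$ in $T$ steps. Enforcing it everywhere with $\theta$ of order $1/T$ is too expensive. We instead enforce it on one ellipsoid for each time scale $2^i$.

Set

$$m=\lfloor\log T\rfloor,\qquad \gamma=\frac{\varepsilon}{7(m+1)},\qquad \Lambda=4(5/\gamma)^d,$$

$$\tau_i=d\,2^{-i},\qquad \theta_i=\gamma^22^{-i},\qquad \delta=\theta_m/25 .$$

The average of many consecutive steps $(z_k,z_{k+1})$ of an orbit lies near the diagonal. Accordingly, let

$$\Delta_i=\{(x,y)\in[-1,1]^n:\ \|x-y\|_\infty\le2^{-i-1}\}.$$

This set is convex and symmetric about the origin. Since $q(x,y)=\langle x-y,x+y\rangle$,

$$|q|\le\tau_i\quad\text{on }\Delta_i. \tag{1}$$

We construct samples $D_0\subseteq D_1\subseteq\dots\subseteq D_{m+1}$, where $D_0$ consists of one evaluation at the origin. Given $D_i$, put

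$$P_i=\{e\in[-1,1]^n:\ \varphi_{D_i}(c+e)+\varphi_{D_i}(c-e)\le2\tau_i\ \text{ for some }c\in\Delta_i\}.$$

We call such a point $c$ a *witness* for $e$. The set $P_i$ is a symmetric polytope, over which one can optimize by linear programming. It contains a neighborhood of the origin, because $N$ has a fixed point $x^*\in U$ and $\varphi_{D_i}(x^*,x^*)\le0$.

Stage $i$, for $i=0,\dots,m$, consists of three steps.

**(a)** Find $c_i\in\Delta_i$ with $\varphi_{D_i}(c_i)\le\tau_i$ by linear programming.

**(b)** Find a basis of $\mathbb R^n$, consisting of points of $P_i$, in which every point of $P_i$ has coordinates in $[-2,2]$. Such a basis, a 2-approximate barycentric spanner, can be computed with $O(n^2\log n)$ linear optimizations (Awerbuch and Kleinberg 2008). Let $\|e\|_i$ be the Euclidean norm of the coordinate vector of $e$, and set

$$H_i(e)=8n\tau_i\|e\|_i^2-q(e),\qquad K_i=\{e:H_i(e)\le36n^2\tau_i\}.$$

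**(c)** Apply Lemma 3 to $E_i=c_i+(\Lambda+2)K_i$, obtaining $D_{i+1}\supseteq D_i$ with

$$\varphi_{D_{i+1}}\ge q-\theta_i\quad\text{on }E_i. \tag{2}$$

The next lemma shows that step (c) is legitimate, and that the constants do not deteriorate from one stage to the next.

**Lemma 4.** For $i=0,\dots,m$:

(i) $q\le4\tau_i$ on $P_i$.

(ii) $H_i$ is positive definite, $|q|\le H_i$, and $K_i\subseteq[-3n,3n]^n$.

(iii) If $e\in P_i$ has witness $c$ and $q(e)\ge-2\tau_i$, then $e\in K_i$ and $c\in c_i+2K_i$.

**Proof.** Statement (i) holds for $i=0$, since $q\le d=\tau_0$ on $[-1,1]^n$. Suppose it holds for $i$. By symmetry of $P_i$ and the choice of basis,

$$\{e:\|e\|_i^2\le1/n\}\subseteq P_i\subseteq\{e:\|e\|_i^2\le4n\}. \tag{3}$$

Homogeneity gives $q(e)\le4n\tau_i\|e\|_i^2$ for all $e$. Therefore

$$H_i(e)\ge4n\tau_i\|e\|_i^2\ge q(e),\qquad H_i(e)\ge-q(e).$$

Also $\|e\|_i^2\le9n$ on $K_i$, so $K_i\subseteq3nP_i$ by (3). This proves (ii).

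If $e\in P_i$ and $q(e)\ge-2\tau_i$, then (3) gives $H_i(e)\le(32n^2+2)\tau_i$, so $e\in K_i$. A witness $c$ satisfies $\varphi_{D_i}(c)\le\tau_i$ by convexity. Hence $e'=(c-c_i)/2$ belongs to $P_i$, with witness $(c+c_i)/2$. Since $e'\in\Delta_i$, inequality (1) gives $q(e')\ge-\tau_i$. Thus $e'\in K_i$, which proves (iii).

Finally, let $e\in P_{i+1}$ have witness $c$. To prove (i) for $i+1$, we may assume $q(e)\ge0$. The same witness shows that $e\in P_i$, so $c\pm e\in c_i+3K_i\subseteq E_i$. By (2), and by (1) for $\Delta_{i+1}$,

$$
\begin{aligned}
\tau_i&\ge\varphi_{D_{i+1}}(c+e)+\varphi_{D_{i+1}}(c-e)\\
&\ge2q(c)+2q(e)-2\theta_i\\
&\ge2q(e)-3\tau_i .
\end{aligned}
$$

Hence $q(e)\le2\tau_i=4\tau_{i+1}$. ■

Let $D=D_{m+1}$. In the next two lemmas, $\{z_k\}$ is an orbit, starting in $U$, of any map that fits $D$, and $p_k=(z_k,z_{k+1})$. An individual step $p_k$ need not lie in $E_i$, but every sufficiently spread-out average of steps does.

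**Lemma 5.** Let $0\le i\le m$ and $W=4\cdot2^i$. If $w_0,\dots,w_{W-1}$ lie in $[0,\Lambda/W]$ and sum to one, then $\sum_kw_kp_k\in E_i$.

**Proof.** All sums run from $0$ to $W-1$. Let $c=W^{-1}\sum p_k$. The two components of $c$ differ by $(z_0-z_W)/W$, so $c\in\Delta_i$. Also

$$\frac1W\sum_kq(p_k)=\frac{\|z_0\|^2-\|z_W\|^2}{W}\le\tau_i. \tag{4}$$

Put $t_k=(Ww_k-1)/\Lambda$ and $e=W^{-1}\sum t_kp_k$. Then $|t_k|\le1$, $\sum t_k=0$, $e\in[-1,1]^n$, and

$$\sum_kw_kp_k=c+\Lambda e.$$

The points $c\pm e=W^{-1}\sum(1\pm t_k)p_k$ are convex combinations of the $p_k$. Convexity, Lemma 1(i) and (4) show that $e\in P_i$ with witness $c$.

Since $\sum t_k=0$ and every $q(p_k-p_l)$ is nonnegative,

$$
\begin{aligned}
q(e)&=-\frac1{2W^2}\sum_{k,l}t_kt_l\,q(p_k-p_l)\\
&\ge-\frac1{2W^2}\sum_{k,l}q(p_k-p_l)\\
&=q(c)-\frac1W\sum_kq(p_k)\ \ge\ -2\tau_i .
\end{aligned}
$$

Lemma 4(iii) now gives $c+\Lambda e\in c_i+2K_i+\Lambda K_i=E_i$. ■

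Such averages can be chosen so that they barely move the orbit.

**Lemma 6.** Let $s=2^i$. There is a set $J\subseteq\{0,\dots,s-1\}$ with $|J|\ge4s/\Lambda$ such that

$$\|z_{k+j}-z_k\|\le\gamma\qquad\forall\,j\in J,\ k\ge s-1.$$

**Proof.** The ball $U$ can be partitioned into at most $(5/\gamma)^d=\Lambda/4$ sets of diameter at most $\gamma$. One of them is visited at least $4s/\Lambda$ times among the times $0,\dots,s-1$. Let $k_0$ be the first such visit, and let $J$ consist of these visiting times minus $k_0$. The inequality holds for $k=k_0$, and nonexpansiveness preserves it for all later $k$. ■

The algorithm never computes $J$. It is used only in the following proof.

**Theorem 1 (The sampling theorem).** Given $N\in\mathcal N$, the procedure (a)-(c) produces a sample $D$ using $(\log T/\varepsilon)^{O(d^2)}$ evaluations and bit operations. Each evaluation requires accuracy $(\varepsilon/T)^{O(1)}$. Every $N'\in\mathcal N$ that fits $D$ satisfies

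$$\|N^kz-(N')^kz\|\le\varepsilon\qquad\forall\,z\in U,\ 0\le k\le T.$$

**Proof.** Let $z_k=N^kz$ and $z'_k=(N')^kz$. Fix $i\le m$, let $s=2^i$, and take the sets $J$ and $J'$ supplied by Lemma 6 for the two orbits. Define

$$\xi_k=\frac1{|J|}\sum_{j\in J}z_{k+j},\qquad \xi'_k=\frac1{|J'|}\sum_{j\in J'}z'_{k+j},\qquad \mu_k=\frac{\xi_k+\xi'_k}2,$$

$$G_k=\frac1{2|J|}\sum_{j\in J}\|z_{k+j}\|^2+\frac1{2|J'|}\sum_{j\in J'}\|z'_{k+j}\|^2 .$$

Let $s-1\le k\le2s-2$. All indices $k+j$ are less than $4s$, so Lemma 5 places both $(\xi_k,\xi_{k+1})$ and $(\xi'_k,\xi'_{k+1})$ in $E_i$. Their midpoint lies there too. By (2), convexity and Lemma 1(i),

$$\|\mu_k\|^2-\|\mu_{k+1}\|^2-\theta_i\le\varphi_D(\mu_k,\mu_{k+1})\le G_k-G_{k+1}.$$

Thus $V_k=G_k-\|\mu_k\|^2$ increases by at most $\theta_i$ at each of these $s$ steps. As $s\theta_i=\gamma^2$,

$$V_k\le V_{s-1}+\gamma^2\qquad(s-1\le k\le2s-1). \tag{5}$$

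The quantity $V_k$ is a variance, and it decomposes as

$$V_k=\tfrac14\|\xi_k-\xi'_k\|^2+\frac1{2|J|}\sum_{j\in J}\|z_{k+j}-\xi_k\|^2+\frac1{2|J'|}\sum_{j\in J'}\|z'_{k+j}-\xi'_k\|^2 .$$

For $k\ge s-1$, Lemma 6 bounds the sum of the last two terms by $\gamma^2$. So (5) gives

$$\|\xi_k-\xi'_k\|^2\le\|\xi_{s-1}-\xi'_{s-1}\|^2+8\gamma^2 .$$

Lemma 6 also gives $\|\xi_k-z_k\|\le\gamma$ and $\|\xi'_k-z'_k\|\le\gamma$. Hence

$$\|z_k-z'_k\|\le\|z_{s-1}-z'_{s-1}\|+7\gamma\qquad(s-1\le k\le2s-1).$$

The intervals $[2^i-1,2^{i+1}-1]$, for $0\le i\le m$, cover $[0,T]$, and $z_0=z'_0$. The total error is at most $7\gamma(m+1)=\varepsilon$.

It remains to count the work. At each stage, Lemma 3 is applied with

$$\beta/\theta=36n^2d(\Lambda+2)^2/\gamma^2,\qquad L=O(n^{3/2}\Lambda),\qquad \theta\ge\gamma^2/T .$$

The ratio $\beta/\theta$ does not depend on the stage. Altogether there are at most

$$(m+1)^2(1/\gamma)^{O(d^2)}=(\log T/\varepsilon)^{O(d^2)}$$

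evaluations, each to accuracy $\delta^2/8$. The linear programs in (a) and (b) have $O(n)$ variables and $O(n+|D|)$ constraints. Their coefficients come from sample points of length $O(n\log(nL/\delta))$, so encoding lengths do not accumulate across stages. The bound on bit operations follows. ■

## 4. Fast-Forwarding the Proximal Point Algorithm

Theorem 1 removes almost all evaluations of $N$, but iterating $N_D$ would still take $T$ steps. We avoid this by squaring the model and sampling again. Each sample controls entire orbits, so the errors made at successive squarings add instead of doubling.

**Theorem 2.** Given $N\in\mathcal N$, one can construct, with $(\log T/\varepsilon)^{O(d^2)}$ evaluations and bit operations, a data structure with the following property. For any rational $z\in U$ and any $k\le T$, it returns a point within $\varepsilon$ of $N^kz$ by solving at most $1+\log T$ convex quadratic programs. Apart from $z$, their data have length $(\log T/\varepsilon)^{O(d^2)}$, and no further evaluations of $N$ are needed.

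**Proof.** Let $m=\lfloor\log T\rfloor$, $\varepsilon'=\varepsilon/(2m+2)$ and $N_0=N$. For $j=0,\dots,m$, apply Theorem 1 to $N_j$ with horizon $T$ and accuracy $\varepsilon'$. Let $F_j$ be the map that Lemma 2 assigns to the resulting sample, and put

$$N_{j+1}=F_j\circ F_j\in\mathcal N .$$

An evaluation of $N_{j+1}$ consists of two quadratic programs followed by rounding. Only the first level evaluates $N$, and the sample size obeys the same bound at every level. This gives the stated cost.

Write $k=\sum_{j=0}^mb_j2^j$ in binary, and let $k_j=\lfloor k/2^j\rfloor$. Starting from $x_0=z$, let $x_{j+1}\in U$ be a rounding of $F_j^{b_j}x_j$ to within $\varepsilon'$. Since $F_j^{k_j}=N_{j+1}^{k_{j+1}}\circ F_j^{b_j}$, Theorem 1 and nonexpansiveness give

$$\|N_j^{k_j}x_j-N_{j+1}^{k_{j+1}}x_{j+1}\|\le2\varepsilon'.$$

Summing over $j$ and using $k_{m+1}=0$, we obtain $\|N^kz-x_{m+1}\|\le\varepsilon$. ■

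Now let $S$ be maximal monotone on $\mathbb R^d$, and let $J_{cS}=(I+cS)^{-1}$. For fixed $c>0$ and $\rho\in(0,2]$, consider the relaxed proximal point iteration

$$z^{k+1}=Gz^k,\qquad G=(1-\rho)I+\rho J_{cS}. \tag{PP}$$

From here on, numerical inputs such as $z^0$, $\rho$ and $R$ are rational. Bounds on bit operations omit a polynomial factor in their encoding lengths.

**Theorem 3.** Suppose we are given $R>0$ such that $\|z^k-z^0\|\le2R$ for all $k\le T$. This holds, in particular, if $S$ has a zero within distance $R$ of $z^0$. Then a single set of $(\log T/\varepsilon)^{O(d^2)}$ evaluations of $J_{cS}$, each to accuracy $(\varepsilon/T)^{O(1)}R$, allows any iterate $z^k$ with $k\le T$ to be computed to within $\varepsilon R$. The computation takes $(\log T/\varepsilon)^{O(d^2)}$ bit operations.

**Proof.** The map $2J_{cS}-I$ is nonexpansive (Eckstein and Bertsekas 1989, Lemma 1 and Theorem 2). So is $G$, being a convex combination of that map and $I$. Zeros of $S$ are fixed points of $G$, which justifies the second sentence of the theorem. Define

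$$N(x)=\Pi_U\!\left(\frac{G(z^0+3Rx)-z^0}{3R}\right). \tag{6}$$

Then $N\in\mathcal N$, and $N^k0=(z^k-z^0)/(3R)$ for $k\le T$. Apply Theorem 2 with accuracy $\varepsilon/3$. ■

When $S$ has many zeros, the limit of (PP) depends on the path taken. Under an error bound, Theorem 3 locates this particular zero at a cost polylogarithmic in the condition number.

**Corollary 3.1.** Fix $\rho\in(0,2)$. Suppose $S$ has a zero within distance $R$ of $z^0$, and that for a known $\kappa\ge2$,

$$\operatorname{dist}(z,\operatorname{zer}S)\le\kappa\|z-J_{cS}z\|\qquad\text{whenever }\|z-z^0\|\le2R.$$

Then $\lim z^k$ can be computed to within $\varepsilon R$ using $(\log\kappa/\varepsilon)^{O(d^2)}$ evaluations and bit operations, where the implied constant depends on $\rho$.

**Proof.** Put $r^k=z^k-J_{cS}z^k$. For each zero $z^*$, firm nonexpansiveness gives

$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\rho(2-\rho)\|r^k\|^2 .$$

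The norms $\|r^k\|$ are nonincreasing, so $\|r^T\|^2\le R^2/(\rho(2-\rho)T)$. For $T=\lceil16\kappa^2/(\rho(2-\rho)\varepsilon^2)\rceil$, some zero lies within $\varepsilon R/4$ of $z^T$, and hence of all later iterates. The sequence converges (Eckstein and Bertsekas 1989, Theorem 3), so its limit is within $\varepsilon R/2$ of $z^T$. Apply Theorem 3 with accuracy $\varepsilon/2$. ■

The result also applies to evolution equations.

**Corollary 3.2.** Let $x(\cdot)$ solve $\dot x\in-Sx$. Suppose that $Sx(0)$ contains a vector of norm at most $V$, and that $S$ has a zero within distance $R$ of $x(0)$, where $V$ and $R$ are known. Then $x(t)$ can be computed to within $\varepsilon R$ using $(\log(2+tV/R)/\varepsilon)^{O(d^2)}$ resolvent evaluations and bit operations.

**Proof.** The estimate of Crandall and Liggett (1971) states that

$$\|x(t)-J_{(t/T)S}^{\,T}\,x(0)\|\le2tV/\sqrt T .$$

Take $T=2+\lceil(4tV/(\varepsilon R))^2\rceil$, and apply Theorem 3 with $\rho=1$ and accuracy $\varepsilon/2$. ■

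## 5. Splitting Methods

Let $A$ and $B$ be maximal monotone on $\mathbb R^d$, and fix $\lambda>0$ and $\rho\in(0,2]$. Generalized Douglas-Rachford splitting is the recursion

$$u^k=J_{\lambda B}z^k,\qquad v^k=J_{\lambda A}(2u^k-z^k),\qquad z^{k+1}=z^k+\rho(v^k-u^k). \tag{DR}$$

By Theorems 4 and 6 of Eckstein and Bertsekas (1989), this is (PP) with $c=1$ for the maximal monotone splitting operator $S_{\lambda,A,B}$. Theorem 3 uses resolvents only at the stepsize of the given iteration, so it respects the decomposition.

**Theorem 4.** Suppose the iterates of (DR) satisfy $\|z^k-z^0\|\le2R$ for $k\le T$, with $R>0$ known.

(i) The conclusion of Theorem 3 holds using $(\log T/\varepsilon)^{O(d^2)}$ separate evaluations of $J_{\lambda A}$ and $J_{\lambda B}$.

(ii) There are subsets $A_0$ and $B_0$ of the graphs of $A$ and $B$, each of size $(\log T/\varepsilon)^{O(d^2)}$, with the following property. For any maximal monotone $A'\supseteq A_0$ and $B'\supseteq B_0$, the recursion (DR) for $A'$ and $B'$, started at $z^0$, stays within $\varepsilon R$ of $z^k$ for all $k\le T$.

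(iii) If $A$ and $B$ are subdifferentials, then $A'$ and $B'$ may be taken to be subdifferentials of maxima of $(\log T/\varepsilon)^{O(d^2)}$ affine functions.

**Proof.** One evaluation of $G$ uses each resolvent once, and their errors enter with bounded coefficients. This proves (i).

For (ii), apply Theorem 1 to the map (6) with accuracy $\varepsilon/3$. At each point $z$ where $G$ is sampled, let $u=J_{\lambda B}z$ and $v=J_{\lambda A}(2u-z)$. Place $(u,(z-u)/\lambda)$ in $B_0$ and $(v,(2u-z-v)/\lambda)$ in $A_0$. The iteration map of $A'$ and $B'$ then agrees with $G$ at these points, so its normalization (6) fits the sample. Up to time $T$, its normalized orbit stays within $\varepsilon/3$ of an orbit of norm at most $2/3$. It therefore lies in the interior of $U$, and the projection in (6) is inactive.

For (iii), take the maximum of the supporting affine functions specified by $A_0$, and likewise for $B_0$. The subdifferentials of these maxima contain $A_0$ and $B_0$. ■

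Consider next the problem of minimizing $f(x)+g(Mx)$, where $f$ and $g$ are closed proper convex and $M$ has $d$ rows. The generalized alternating direction method of multipliers is

$$
\begin{aligned}
x^{k+1}&\in\arg\min_x\{f(x)+\langle p^k,Mx\rangle+\tfrac\lambda2\|Mx-w^k\|^2\},\\
w^{k+1}&=\arg\min_w\{g(w)-\langle p^k,w\rangle+\tfrac\lambda2\|\rho Mx^{k+1}+(1-\rho)w^k-w\|^2\},\\
p^{k+1}&=p^k+\lambda(\rho Mx^{k+1}+(1-\rho)w^k-w^{k+1}).
\end{aligned}
$$

**Corollary 4.1.** Suppose that the $x$-subproblem has a minimizer for every $(p,w)$, and that $p^0\in\partial g(w^0)$. Suppose also that some Kuhn-Tucker pair $(x^*,p^*)$ satisfies

$$\|p^0-p^*+\lambda(w^0-Mx^*)\|\le R$$

for a known $R$. Then, for any $k\le T$, the vectors $p^k$ and $\lambda w^k$ can be computed to within $\varepsilon R$ from $(\log T/\varepsilon)^{O(d^2)}$ subproblem solutions. This number does not depend on the dimension of $x$.

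**Proof.** We use the correspondence in Theorem 8 of Eckstein and Bertsekas (1989). Let $B=\partial g^*$, and let $A$ be the monotone operator

$$A=\{(p,-Mx):-M^{\mathsf T}p\in\partial f(x)\}.$$

If $x$ solves the $x$-subproblem at $(p,w)$, its optimality condition reads

$$J_{\lambda A}(p-\lambda w)=p+\lambda(Mx-w).$$

Thus $J_{\lambda A}$ has full domain, $A$ is maximal, and one subproblem evaluates its resolvent. Likewise, one $w$-subproblem evaluates $J_{\lambda B}$.

The vectors $z^k=p^k+\lambda w^k$ obey (DR) with $u^k=p^k$, and $p^*+\lambda Mx^*$ is a fixed point. Finally, $p^k=J_{\lambda B}z^k$ and $\lambda w^k=(I-J_{\lambda B})z^k$ are nonexpansive functions of $z^k$. Apply Theorem 4(i) with accuracy $\varepsilon/2$, and evaluate $J_{\lambda B}$ once more. ■

## 6. Lower Bounds

We finish by showing that the logarithm of the horizon and the growth of the exponent are both unavoidable. We also show that insensitivity to errors does not by itself permit fast-forwarding. The bounds apply to deterministic algorithms, even with exact evaluations and unlimited computation.

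**Theorem 5.** Consider the problem of approximating $N^Tz_0$ from evaluations of $N$, for a given $z_0\in U$.

(i) Let $d=2$, $m\ge1$ and $T\ge4\cdot64^m$. Then $m$ evaluations cannot guarantee error below $1/4$, even if $N\in\mathcal N$ is the proximal map of a convex function.

(ii) Let $d$ be even and let $b\ge2$ be an integer. For some $T\le(bd)^{O(d)}$, guaranteeing error at most $1/(2b^2d)$ requires $b^{d/2}$ evaluations, even if $N\in\mathcal N$ is a resolvent.

(iii) For maps $N:\mathbb R^2\to U$ all of whose iterates are 2-Lipschitz, and for infinitely many $T$, guaranteeing error below one requires $\sqrt T/2$ evaluations.

**Proof.** (i) Let $r_i=8^{-i}/2$, $a_0=0$ and $a_i=a_{i-1}\pm4r_i$, with signs to be chosen. On the square $[-\frac12,\frac12]^2$, define

$$g_i(y)=r_i(|y-a_i|-r_i),\qquad f_i(x,y)=\max_{0\le j\le i}g_j(y),\qquad f^\pm=\max\{f_m,\pm r_m^2x\}.$$

Give $f_i$ and $f^\pm$ the value $+\infty$ outside the square. For $j>i$ we have $|a_j-a_i|\le4r_i/7$. This yields two facts on the square, for $1\le i\le m$:

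- If $|y-a_i|\ge3r_i/2$, then $g_i$ dominates all later $g_j$ and also $\pm r_m^2x$. Hence $f^\pm=f_i$ there.
- If $|y-a_i|<2r_i$, then $|y|<1/2$, and $g_j(y)\le-5r_j^2/28<g_i(y)$ for $j<i$. Hence $f_i=g_i$ there.

At the $i$-th query $(x,y)$, choose the sign so that $|y-a_i|\ge4r_i$, and answer with the proximal point of $f_i$. Its second coordinate is at least $2r_i$ from $a_i$. Otherwise the second fact would limit the displacement in $y$ to $r_i$. By the first fact, this answer is also correct for both $f^+$ and $f^-$, whatever the later signs.

Both functions have minimum value $-r_m^2/2$. Start at $z_0=0$. The estimate $f(z_T)-\min f\le\|z_0-z^*\|^2/(2T)$, valid for any minimizer $z^*$ (Güler 1991), bounds the gap by $1/(4T)\le r_m^2/4$. So the first coordinate of $z_T$ is at most $-1/4$ for $f^+$ and at least $1/4$ for $f^-$.

(ii) Identify $\mathbb R^d$ with $\mathbb C^l$, where $l=d/2$. Let $\Omega$ multiply the $j$-th coordinate by $\mathrm i\,b^{-j}$, and put $z_0=l^{-1/2}(1,\dots,1)$. Consider the unit vectors

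$$a_t=e^{-2\pi t\Omega}z_0,\qquad t=0,\dots,b^l-1.$$

They are at least $4/(b\sqrt l)$ apart. To see this for $a_t$ and $a_{t'}$, examine the first coordinate $j$ for which $b^j$ does not divide $t-t'$. Put $\alpha=2/(b^2l)\le1/2$ and

$$C_t=\{x\in U:\langle x,a_t\rangle\le1-\alpha\}.$$

Every point of the cap $U\setminus C_t$ is at distance less than $\sqrt{2\alpha}$ from $a_t$, so the caps are disjoint.

Let $N$ be the resolvent of $h\Omega$ plus the normal cone operator of $U$, and define $N_t$ in the same way using $C_t$. If $Nx\in C_t$, then $N_tx=Nx$. Thus, after fewer than $b^l$ evaluations of $N$, some $N_t$ is consistent with all the answers.

Let $T=\lceil2\pi b^l/h\rceil$. The orbit of $N$ is $z_k=(I+h\Omega)^{-k}z_0$, which is within $O(hb^l)$ of $e^{-kh\Omega}z_0$ for $k\le T$. Hence $\|z_T\|=1-O(hb^l)$, and $\|z_k-a_t\|=O(hb^l)$ for some $k$ with $1\le k\le T$.

The scaled sequence $(1-\alpha)z_0,(1-\alpha)z_1,\dots$ is an orbit of $N_t$. So $N_t^kz_0=(1-\alpha)z_k+v$ with $\|v\|\le\alpha$. Membership in $C_t$ gives $\langle v,a_t\rangle\le O(hb^l)$. As $N_t$ fixes the origin,

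$$\|N_t^Tz_0\|^2\le\|N_t^kz_0\|^2\le(1-\alpha)^2+\alpha^2+O(hb^l)\le1-\alpha+O(hb^l).$$

Take $h$ to be a sufficiently small constant multiple of $\alpha b^{-l}$. The two final iterates are then more than $\alpha/4=1/(b^2d)$ apart, and $T\le(bd)^{O(d)}$.

(iii) Divide the unit circle into $b$ equal half-open arcs, where $b$ is even. Let $F$ be rotation by $2\pi/b$. Let $F_t$ advance a point for time $2\pi/b$ under the motion with speed two on arc $t$ and speed one elsewhere. Extend these maps to the plane by $r\zeta\mapsto\min\{r,1\}F_t(\zeta)$ for $|\zeta|=1$, and likewise for $F$. All iterates are 2-Lipschitz, because their angular derivatives are ratios of speeds.

One evaluation distinguishes $F$ from at most two of the $F_t$. So fewer than $b/2$ evaluations leave some $F_t$ undistinguished. After $T=b^2-b/2$ steps, the elapsed time is $b(2\pi-\pi/b)$. A point of the circle has then returned to its start under $F_t$, and has reached its antipode under $F$. ■

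Two gaps remain. The exponent of $1/\varepsilon$ lies between order $d$ and order $d^2$, and we do not know whether the exponent of $\log T$ can be made independent of $d$.
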